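# Distributed Aggregative Optimization with the Fewest Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized algorithms for aggregative optimization need not send a zero quantizer output, so silence is free. We ask how often the agents must break the silence in order to converge linearly with factor $\gamma$. For strongly convex problems with Lipschitz gradients, we prove that the least number of transmissions per round of a deterministic algorithm is
$$(2r\nu+o(1))\,\frac{1-\gamma}{\ln\ln\frac1{1-\gamma}}\qquad(\gamma\to1).$$
Here $r$ is the dimension of the aggregate, and $\nu$ is a combinatorial invariant of the network, equal to $N-1$ for a Hamiltonian digraph on $N$ agents. The law holds on every strongly connected digraph. Its leading term does not depend on the alphabet or on the condition number. The entropy bound, which governs the analogous problem in linear control, has a single logarithm in the denominator and is therefore not attainable. Its order becomes attainable when the second derivatives are Lipschitz.

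## 1. INTRODUCTION

In placement, formation and resource sharing problems, the cost of an agent depends on its own decision and on a statistic of all decisions. Li, Xie and Hong [10] formalized this as the aggregative optimization problem
$$\min_{\boldsymbol x\in\mathbb R^{Nn}} f(\boldsymbol x):=\sum_{i=1}^N f_i(x_i,\chi(\boldsymbol x)),\qquad \chi(\boldsymbol x):=\frac1N\sum_{i=1}^N g_i(x_i),\tag{1}$$
where only agent $i$ knows $f_i:\mathbb R^n\times\mathbb R^r\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R^r$. Their algorithm tracks two vectors in $\mathbb R^r$ and converges linearly. Variants with momentum are given in [11].

Over digital links the tracked vectors have to be quantized. Using a dynamic encoder of the kind introduced in [9], Chen and Liang [4] obtained the D-QAGT algorithm, which keeps linear convergence with a finite alphabet. General quantization schemes with this property appear in [12, 13], and event-triggered zooming in [17]. The study of the total number of bits needed for convex optimization goes back to [19].

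It is pointed out in [4] that a zero output need not be sent. This suggests counting only the nonzero symbols, which we call transmissions. The round in which a transmission occurs then carries information, as is well known in communication complexity [5, 6] and in event-triggered control [7]. For the stabilization of linear systems, Pearson, Hespanha and Liberzon [16] showed that an entropy count determines how frequent the non-free symbols must be.

For (1), these works leave a gap. Inserting idle rounds into D-QAGT gives a convergence factor $\gamma$ near one with $O(1-\gamma)$ transmissions per round. The entropy count gives a lower bound of order $(1-\gamma)/\ln\frac1{1-\gamma}$. We know of no better bound on either side. Closing the gap meets three difficulties: i) a well-timed transmission carries many bits, but an agent must hear from the others before it knows which of its data matter; ii) a silent agent also informs its neighbors, and the order of the speakers may depend on the data; iii) the local costs may be nonconvex and the maps $g_i$ nonlinear. The contributions of this paper are the following.

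- We determine the least frequency of transmissions, including its leading constant, on every strongly connected digraph (Theorem 3.6). Neither of the two bounds above has the right order. The same theorem gives the trade-off between transmissions, rounds and accuracy at a finite horizon.
- We give an algorithm that attains this frequency with a single nonzero symbol. The matching lower bound holds for all deterministic algorithms, even when each $f_i$ is strongly convex and each $g_i$ is linear.
- We show that the double logarithm is caused by the regularity assumption. With Lipschitz second derivatives, the entropy bound has the right order (Theorem 3.8).

The closest earlier technique is the trade-off between rounds and bits for low-dimensional linear programs, with algorithms by Chan and Chen [3] and lower bounds by Assadi, Karpov and Zhang [2]. As in [2], our lower bound nests many subproblems inside one problem and uses round elimination [14, 15]. The new steps are a well-conditioned nesting in all $2r$ tracked dimensions, a treatment of silence that loses no constant factor on any digraph, and an algorithm with the same exponent for nonconvex local costs.

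Section 2 defines the network invariant and the problem. Section 3 presents the algorithm and the main theorems, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

The norm $\|\cdot\|$ is the Euclidean or the operator norm. The partial gradients of $f_i$ are $\nabla_1f_i$ and $\nabla_2f_i$, and $\nabla g_i$ is an $n\times r$ matrix. A bar denotes an average over the agents. The chain rule gives
$$\nabla_{x_i}f(\boldsymbol x)=\nabla_1f_i(x_i,\chi(\boldsymbol x))+\nabla g_i(x_i)\,\frac1N\sum_{j=1}^N\nabla_2f_j(x_j,\chi(\boldsymbol x)).\tag{2}$$
At the minimizer $\boldsymbol x^*$ we write
$$\chi^*=\chi(\boldsymbol x^*),\qquad u_i^*=g_i(x_i^*),\qquad v_i^*=\nabla_2f_i(x_i^*,\chi^*),\qquad y^*=\bar v^*.$$
The letter $C$ denotes a positive constant that may change from line to line and never depends on the particular instance of (1). Entropy is measured in nats.

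### 2.2. Graph theory

The network is a digraph $\mathcal G$ on the agents $1,\dots,N$, and $\mathcal N_i$ is the set of in-neighbors of $i$.

**Assumption 1.** $N\ge2$ and $\mathcal G$ is strongly connected.

A *schedule* of length $H$ is a sequence $\sigma=(i_1,\dots,i_H)$ of agents, who broadcast to their out-neighbors in this order. Broadcast $a$ directly precedes broadcast $b$ if $a<b$ and $i_a\in\mathcal N_{i_b}\cup\{i_b\}$. The *past* of $b$ consists of $b$ and all broadcasts that lead to it by such steps. This is Lamport's causal order [8].

Give each agent $i$ counters $d_{ij}$, $j\ne i$, starting at $0$. The *level* of $i$ is $d_i=\min_{j\ne i}d_{ij}$. A broadcast made by $i$ has *rank* $d_i+1$, and it causes every out-neighbor $h\neq i$ to update
$$d_{hi}\leftarrow\max\{d_{hi},d_i+1\},\qquad d_{hj}\leftarrow\max\{d_{hj},d_{ij}\}\quad(j\ne h,i).$$
Thus an agent reaches level $d+1$ once it has news that every other agent has spoken at level $d$ or higher. The *depth* $D(\sigma)$ is the smallest level at the end of the schedule. Define the cost of one level by
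$$\nu=\nu(\mathcal G):=\inf\{H/D(\sigma):\ \sigma\text{ has length }H,\ D(\sigma)\ge1\}.$$

**Lemma 2.1.** Under Assumption 1, the following hold.

i) $N-1\le\nu\le2N-2$. If $\mathcal G$ has a directed Hamiltonian cycle, then $\nu=N-1$.

ii) Every rank in a schedule of length $H$ is at most $\min\{H,\,1+(H+N)/\nu\}$.

iii) Let broadcast $b$ have rank $\rho$. There are sets $\emptyset=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_\rho=\operatorname{past}(b)$, each containing the pasts of its members, and agents $h_1,\dots,h_\rho$, such that $\Gamma_d\setminus\Gamma_{d-1}$ contains no broadcast of $h_d$.

*Proof.* See Appendix 5.1. ∎

### 2.3. Problem formulations

Fix $n\ge r\ge1$ and constants $0<\mu\le\frac12$, $L\ge2$ and $c\ge1$. An instance of (1) is *admissible* if it satisfies the next assumption.

**Assumption 2.**

i) All $f_i$ and $g_i$ are continuously differentiable, and $f$ is $\mu$-strongly convex.

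ii) Each $\nabla_2f_i$ is $L$-Lipschitz on $\mathbb R^{n+r}$, and $\|\nabla g_i\|\le L$.

iii) $\|x_i^*\|,\|u_i^*\|,\|v_i^*\|\le c$ for all $i$.

Item iii) plays the role of the bounds on the initial states in [4]. In [4, 10], the gradient $\nabla f$ and the search direction are also assumed to be Lipschitz. Our algorithm does not need this, and our hard instances satisfy it with constant $3$. The results are therefore the same with or without that requirement.

Let $\Sigma$ be a finite alphabet containing $0$ and at least one other symbol. In each round $k=0,1,\dots$, every agent sends one symbol to all its out-neighbors. A nonzero symbol counts as one *transmission*.

An *algorithm* specifies the symbol of agent $i$ in round $k$ and its estimate $x_i(k)$. Both are arbitrary deterministic functions of $k$, of $(f_i,g_i)$, and of the symbols received before round $k$. The graph and the constants of Assumption 2 are known. We study two quantities.

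- $M(k,\varepsilon)$ is the least $m$ such that some algorithm, on every admissible instance, makes at most $m$ transmissions before round $k$ and has $\|\boldsymbol x(k)-\boldsymbol x^*\|\le\varepsilon$.
- The *density* of an algorithm is $\limsup_k m_k/k$, where $m_k$ is its largest number of transmissions before round $k$ on an admissible instance. We let $p(\gamma)$ be the infimum of the densities of algorithms that satisfy $\|\boldsymbol x(k)-\boldsymbol x^*\|\le C\gamma^k$ for some $C$, all $k$ and all admissible instances.

One might expect D-QAGT to become mostly silent when its scale shrinks slowly. It need not do so.

**Example 1** (The encoder of D-QAGT). Let the scale in [4] be $l_0\gamma^k$, with $1<\beta:=1/\gamma<(1+\sqrt5)/2$. Take $n=r=1$, $f_i=x_i^2/2$, $g_i(x_i)=x_i+a$ and $x_i(0)=0$, where $0<a<\min\{1,l_0/2\}$. All agents stay at the optimum, and each aggregate tracker stays equal to $a$. The scaled encoding error obeys
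$$e(k+1)=\beta e(k)-\operatorname{round}(\beta e(k)),\qquad e(0)=a/l_0,$$
and the rounded value is the symbol sent. Up to ties, this is the symmetric $\beta$-transformation of [1].

The error grows until a transmission occurs, and every transmission leaves $|e|\ge1-\beta/2$. Since
$$\beta^2(1-\beta/2)-\tfrac12=\tfrac12(\beta-1)(1+\beta-\beta^2)>0,$$
a transmission is never followed by two silent rounds. Hence the density is at least $N/2$, however close $\gamma$ is to one.

**Example 2** (The entropy bound). Let $g_i$ select the first $r$ coordinates and let $f_i(x_i,z)=\frac12\|x_i\|^2+\frac12\|z\|^2$. Subtract from $f_2$ the first coordinate of $z$ multiplied by $a\in[0,1]$. The first coordinate of $x_1^*$ is then $a/(2N)$.

The data of agent 1 are fixed, so an error of at most $C\gamma^k$ requires at least a constant times $\gamma^{-k}$ different transcripts. At most $(\mathrm eN|\Sigma|k/m)^m$ transcripts of $k$ rounds contain $m$ or fewer transmissions. Thus a density $p$ must satisfy $p\ln(\mathrm eN|\Sigma|/p)\ge\ln(1/\gamma)$, and
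$$p(\gamma)\ge(1-o(1))\,\frac{1-\gamma}{\ln\frac1{1-\gamma}}.\tag{3}$$

## 3. MAIN RESULT

We first construct and analyze the algorithm, and then show that its number of transmissions is optimal.

### 3.1. Distributed quantized algorithm

Each agent reports how it would respond to many possible values of the aggregate and of the price $y^*$. The responses come from an augmented Lagrangian, the classical remedy for nonconvexity [18].

Put $K=L+2L^2/\mu$. For $\theta=(z,w)\in\mathbb R^{2r}$, let $X_i(\theta)$ be a minimizer over $x\in\mathbb R^n$ of
$$F_i(x;\theta)=f_i(x,z)+\langle w,g_i(x)\rangle+\tfrac K2\|g_i(x)\|^2 .$$
Lemma 3.1 shows that one exists. The associated *record* is
$$S_i(\theta)=(z,y,u,v)\in\mathbb R^{4r},\qquad u=g_i(X_i(\theta)),\quad y=w+Ku,\quad v=\nabla_2f_i(X_i(\theta),z).$$
Write $s_i^*=(\chi^*,y^*,u_i^*,v_i^*)$ and $\theta_i^*=(\chi^*,y^*-Ku_i^*)$. For vectors $s_j=(z_j,y_j,u_j,v_j)$, define
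$$\operatorname{res}(s_1,\dots,s_N)=\max_j\big(\|z_j-\bar u\|+\|y_j-\bar v\|\big).$$
This is a seminorm, and it vanishes at $(s_1^*,\dots,s_N^*)$.

Fix a schedule $\sigma$ of length $H$ and depth $D\ge1$, and an integer $\lambda\ge3$. Put $\delta_d=\lambda^{-d}$. The schedule is repeated in periods $q=0,1,\dots$. In period $q$ the counters evolve as in Section 2.2, but start from $qD$. They do not depend on the data, so all agents know them.

Agent $i$ stores $x_i$ and estimates $\hat s_{ij}$ of all the vectors $s_j^*$. Initially these are zero. The constants $C_1,\dots,C_4$ are chosen in Lemma 3.3.

**Quantizer.** At level $d$, agent $i$ writes $\hat s_{ii}=(z,y,u,v)$ and rounds $(z,y-Ku)$ to a nearest point $\hat\theta\in\delta_{d+1}\mathbb Z^{2r}$. Its *table of rank $d+1$* has one entry for each $\theta\in\delta_{d+1}\mathbb Z^{2r}$ with $\|\theta-\hat\theta\|\le C_3\delta_d$. The entry is a point of $\delta_{d+1}\mathbb Z^{4r}$ that differs from $S_i(\theta)$ by at most $2\delta_{d+1}$ in each coordinate.

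**Encoder.** The broadcasting agent lists its own table and, for every other agent, the table of highest rank received in this period, if any. Every coordinate is an integer multiple of $\delta_{qD+H}$, and that integer is reduced modulo $\lceil C_4\lambda^H\rceil$. The result is one of $W$ possible lists, where
$$\ln W\le C\lambda^{2r}\ln\lambda\tag{4}$$
and $C$ depends on $H$ but not on $\lambda$ or $q$. The agent makes exactly one transmission in a window of $W$ rounds. Its position identifies the list.

**Decoder.** A receiver $h$ restores each coordinate in a table of agent $j$ by taking the representative nearest to the corresponding coordinate of $\hat s_{hj}$.

**Algorithm 1.** In period $q$, discard all tables and set all counters to $qD$. Then, for $a=1,\dots,H$:

1. Agent $i_a$ runs the encoder. Its out-neighbors run the decoder and update their counters.
2. Every agent $i$ whose level has just risen, say to $d$, now holds a table of rank at least $d$ for each $j\ne i$. It selects an entry $s_j$ from each of these tables and a point $\theta\in\delta_d\mathbb Z^{2r}$ such that, with $s_i=S_i(\theta)$,
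$$\operatorname{res}(s_1,\dots,s_N)\le C_1\delta_d.\tag{5}$$
It sets $x_i=X_i(\theta)$ and $\hat s_{ij}=s_j$ for all $j$.

### 3.2. Convergence analysis

The response $X_i$ may be discontinuous. We only need it to be stable at the single point $\theta_i^*$.

**Lemma 3.1.** Under Assumption 2, $F_i(\cdot\,;\theta)$ attains its minimum for every $\theta$, and
$$\|X_i(\theta)-x_i^*\|+\|S_i(\theta)-s_i^*\|\le C\|\theta-\theta_i^*\| .$$

*Proof.* For $x\in\mathbb R^n$, put $\Delta x=x-x_i^*$ and $\Delta u=g_i(x)-u_i^*$. Replacing the $i$th block of $\boldsymbol x^*$ by $x$ moves the aggregate by $\Delta u/N$. Expand each $f_j$ in its second argument. Strong convexity of $f$ and Assumption 2 ii) give
$$\tfrac\mu2\|\Delta x\|^2\le f_i(x,\chi^*)-f_i(x_i^*,\chi^*)+\langle y^*,\Delta u\rangle+L\|\Delta x\|\|\Delta u\|+\tfrac L2\|\Delta u\|^2 .$$
Since $L\|\Delta x\|\|\Delta u\|\le\frac\mu4\|\Delta x\|^2+\frac{L^2}\mu\|\Delta u\|^2$, the choice of $K$ yields
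$$F_i(x;\theta_i^*)-F_i(x_i^*;\theta_i^*)\ge\tfrac\mu4\|\Delta x\|^2.\tag{6}$$

Integrating $\nabla_2f_i$ along a segment shows that $f_i(\cdot,z)-f_i(\cdot,z')$ is $L\|z-z'\|$-Lipschitz, that is,
$$\|\nabla_1f_i(x,z)-\nabla_1f_i(x,z')\|\le L\|z-z'\|.\tag{7}$$
Hence $F_i(\cdot\,;\theta)-F_i(\cdot\,;\theta_i^*)$ is $2L\|\theta-\theta_i^*\|$-Lipschitz, and
$$F_i(x;\theta)-F_i(x_i^*;\theta)\ge\tfrac\mu4\|\Delta x\|^2-2L\|\theta-\theta_i^*\|\|\Delta x\| .$$
So a minimizer exists, and every minimizer satisfies $\|\Delta x\|\le8L\|\theta-\theta_i^*\|/\mu$. The bound on the record follows from Assumption 2 ii). ∎

**Lemma 3.2.** Under Assumption 2, let $s_j=S_j(\theta_j)$ for arbitrary $\theta_1,\dots,\theta_N$. Then, for all $j$,
$$\|X_j(\theta_j)-x_j^*\|+\|s_j-s_j^*\|\le C\operatorname{res}(s_1,\dots,s_N).$$

*Proof.* Let $R$ be the residual and $x_j=X_j(\theta_j)$, so that $\chi(\boldsymbol x)=\bar u$. Stationarity of $F_j$ gives
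$$\nabla_1f_j(x_j,z_j)+\nabla g_j(x_j)y_j=0 .$$
The average in (2) is within $LR$ of $\bar v$, and hence within $(L+1)R$ of $y_j$. Subtracting the last display from (2) and using (7), we get $\|\nabla_{x_j}f(\boldsymbol x)\|\le L(L+2)R$. Strong convexity gives $\|\boldsymbol x-\boldsymbol x^*\|\le CR$. The bounds on $u_j$, $z_j$, $v_j$ and $y_j$ follow in this order. ∎

**Lemma 3.3.** Under Assumptions 1 and 2, there are constants $C_1,\dots,C_4$, independent of $\lambda$, for which Algorithm 1 is well defined and every agent $i$ at level $d$ satisfies
$$\|x_i-x_i^*\|\le C_2\delta_d,\qquad\|\hat s_{ij}-s_j^*\|\le C_2\delta_d\quad\text{for all }j.\tag{8}$$
Each period takes $HW$ rounds and $H$ transmissions. From the start of period $q$ on, $\|\boldsymbol x-\boldsymbol x^*\|\le\sqrt N\,C_2\lambda^{-qD}$.

*Proof.* We choose the constants in order and argue by induction over the broadcasts. Call a table of agent $j$ *good* if its domain contains a lattice point nearest to $\theta_j^*$.

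By Lemma 3.1, a good table of rank at least $d$ has an entry within $C\delta_d$ of $s_j^*$. Likewise, some $\theta\in\delta_d\mathbb Z^{2r}$ has $\|S_i(\theta)-s_i^*\|\le C\delta_d$. These bounds do not involve $C_2,C_3,C_4$. So we can fix $C_1$ such that (5) is feasible whenever the tables are good.

Each selected entry is within $4\sqrt r\,\delta_d$ of an exact record. Lemma 3.2 therefore gives $C_2$ such that every selection satisfying (5) yields (8). By Assumption 2 iii), we may enlarge $C_2$ so that (8) also holds initially.

Under (8), $\|\hat\theta-\theta_i^*\|\le C\delta_d$. This determines $C_3$ such that every new table is good. By Lemma 3.1, every entry of a table of agent $j$ in period $q$ is then within $C\delta_{qD}$ of $s_j^*$, and thus within $C\delta_{qD}$ of the receiver's estimate. This distance is at most $C\lambda^H$ units of size $\delta_{qD+H}$. Hence decoding is correct for large enough $C_4$.

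At the end of period $q$ all levels are at least $(q+1)D$, so resetting the counters preserves (8). ∎

### 3.3. Optimality of the number of transmissions

The hard instances encode a path in a tree. For integers $B\ge5$ and $J\ge1$, put
$$\mathcal B=\{0,\dots,B-1\}^{2r},\qquad\mathcal A=\{0,\dots,N(B-1)\}^{2r}.$$
The nodes of depth $d\le J$ are the words $\omega\in\mathcal A^d$. Agent $i$ holds a *labeling* $T_i$, which assigns an element of $\mathcal B$ to each node of depth less than $J$. The labelings jointly define the *path*
$$a_{d+1}=\sum_{i=1}^NT_i(a_1\cdots a_d),\qquad d=0,\dots,J-1 .$$
For $a\in\mathbb Z^{2r}$, let $\pi(a)$ be coordinate $r+1$ of $a$ minus coordinate $1$.

**Lemma 3.4.** There is $\kappa=\kappa(N,r)$ with the following property. Put $\Lambda=\kappa B$. Data $(f_i,g_i)$ can be assigned to each labeling $T_i$, depending on $T_i$ alone, so that:

i) Every resulting instance is admissible. Each $g_i$ is linear, and each $f_i$ is smooth with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$.

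ii) Suppose two instances share $T_1$, and their paths pass through a common node of depth $d<J$. If the paths continue with digits $a,\tilde a$ satisfying $|\pi(a)-\pi(\tilde a)|\ge2$, then the two values of $x_1^*$ are at least $\Lambda^{-d-1}/(3N)$ apart.

*Proof.* See Appendix 5.2. ∎

The next lemma says that a schedule cannot follow the path beyond its rank, unless the messages are long enough to cover a constant fraction of the children of a node.

**Lemma 3.5.** Consider a fixed schedule whose last broadcast has rank $\rho$ and has all broadcasts in its past. Let $\tau_1,\dots,\tau_N$ be independent uniform labelings of a tree of depth greater than $\rho$. Suppose that each broadcast carries a message determined by the sender's labeling and by the messages it has sent or received earlier. Suppose also that the product of the sizes of the message sets is at most $\mathrm e^{b}$.

Let $Z$ consist of all messages and all labels at the path nodes of depth less than $\rho$. Let $\omega$ be the path node of depth $\rho$. Then, for every $i$, the conditional law given $Z$ of $\tau_i$ on the subtree at $\omega$ has expected total variation distance at most
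$$2^\rho\sqrt{(b+2rN\rho\ln B)/B^{2r}}$$
from the uniform law.

*Proof.* See Appendix 5.3. ∎

**Theorem 3.6.** Under Assumptions 1 and 2, for every $\eta>0$ there are $t_0$ and $C$ such that, whenever $\varepsilon\le1/\mathrm e$ and $t:=k/\ln(1/\varepsilon)\ge t_0$,
$$(2r\nu-\eta)\frac{\ln(1/\varepsilon)}{\ln\ln t}-C\ \le\ M(k,\varepsilon)\ \le\ (2r\nu+\eta)\frac{\ln(1/\varepsilon)}{\ln\ln t}+C.\tag{9}$$
Moreover,
$$p(\gamma)=(2r\nu+o(1))\,\frac{1-\gamma}{\ln\ln\frac1{1-\gamma}}\qquad\text{as }\gamma\to1.\tag{10}$$

*Proof.* **Step 1: upper bounds.** Fix a schedule with $H/D\le\nu+\eta/(4r)$. By (4), for large $t$ we can choose $\lambda$ with
$$HW\le\sqrt t,\qquad2r\ln\lambda=(1+o(1))\ln\ln t .$$
By Lemma 3.3, accuracy $\varepsilon$ is reached after $q\le\ln(1/\varepsilon)/(D\ln\lambda)+C$ periods. They take at most $C\sqrt t\,\ln(1/\varepsilon)\le k$ rounds and $qH$ transmissions. Stopping there proves the upper bound in (9).

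For (10), take $t=1/\ln(1/\gamma)$ and pad every period with silence to $\lfloor tD\ln\lambda\rfloor$ rounds. The error in round $k$ is then at most $C\lambda^D\gamma^k$. The density is
$$\frac H{\lfloor tD\ln\lambda\rfloor}=\frac{(2r+o(1))H/D}{t\ln\ln t}.$$
Since $\eta$ is arbitrary and $t\sim1/(1-\gamma)$, this proves the upper bound in (10).

**Step 2: the adversary's invariant.** Fix an algorithm attaining $M=M(k,\varepsilon)$, and make it silent from round $k$ on. Split each round into $N$ *slots*, one for each agent in the order $1,\dots,N$. Put $G=\lceil t^2\rceil$. Call a slot *active* if its symbol is nonzero, or if it belongs to agent 1 and its round is divisible by $G$. The pairs (slot, symbol) at the active slots determine the transcript. Any $NG$ consecutive slots contain an active one.

Fix a large integer $H$, independent of $t$ and $\varepsilon$. From now on $C$ may depend on $H$. Put
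$$\bar\rho=1+\frac{H+2N}\nu,\qquad Q=\Big\lceil\frac{M+k/G+2}H\Big\rceil,\qquad B=\big\lceil(A\ln G)^{1/(2r)}\big\rceil,$$
where the large constant $A$ is chosen in Step 4. Use the instances of Lemma 3.4 with $J>Q\bar\rho$.

We claim that for each $q=0,\dots,Q$ there are a node $\omega$ of depth at most $q\bar\rho$ and sets $\mathcal T_i$ of labelings such that:

(a) all instances in $\prod_i\mathcal T_i$ have the same transcript through the $qH$th active slot;

(b) all their paths pass through $\omega$;

(c) for each $i$, at least half of all labelings of the subtree at $\omega$ are restrictions of members of $\mathcal T_i$.

For $q=0$, take the root and all labelings. Suppose the claim holds for some $q<Q$.

**Step 3: removing silence.** Call a labeling $\tau_i$ of the subtree at $\omega$ *legal* if it is the restriction of a member of $\mathcal T_i$. Identify it with one fixed such member. Draw $\tau_1,\dots,\tau_N$ independently and uniformly from all labelings of the subtree.

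By (c), there is a schedule $\sigma$ of length $H$ for which the following event $\Omega$ has probability at least $2^{-N}N^{-H}$: all $\tau_i$ are legal, and the owners of the next $H$ active slots form $\sigma$. These slots lie among the next $NGH$ slots.

Append to $\sigma$ one broadcast by every agent, in order of decreasing distance to agent 1. The last broadcast has all others in its past. By Lemma 2.1 ii), its rank $\rho$ is at most $\bar\rho$.

Define messages for this fixed schedule as follows. Each message is a list of (slot, symbol) pairs or an error sign. If broadcast $a\le H$ is the $j$th broadcast of its sender, its *claim* is the $j$th pair of its list.

To form a message, agent $i$ simulates its part of the algorithm over the next $NGH$ slots, starting from the common transcript in (a). It assumes that its in-neighbors send exactly the claims it has received so far and are otherwise silent. It lists its own active pairs in this simulation, keeping at most the first $H$. It sends the error sign if $\tau_i$ is not legal, or if the received claims are missing or contradictory. There are at most $(NGH|\Sigma|+1)^H+1$ possible messages, so Lemma 3.5 applies with $b\le C\ln G$.

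On $\Omega$, the $a$th claim is the true $a$th active pair. Indeed, by induction the sender has received all true active pairs of its in-neighbors before that slot, so its simulation is exact through that slot. In particular, no error sign occurs on $\Omega$.

Now let $\tau\in\Omega$, and let $\tau'$ produce the same $H+N$ messages. Then all $\tau_i'$ are legal. We show that the true transcripts of $\tau$ and $\tau'$ agree through the $H$th new active slot of $\tau$. Suppose they agree before some slot in that range, owned by agent $i$. The simulation for the appended broadcast of $i$ has the correct inputs before this slot, under both $\tau$ and $\tau'$. It therefore gives the true symbol in both cases. Fewer than $H$ new active slots precede this slot, so the slot appears in the list exactly when it is active. The two lists coincide, and hence so do the two symbols.

**Step 4: descending the tree.** By Lemma 3.5 and Markov's inequality, the probability that some agent's conditional law is more than $1/2$ from uniform is at most
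$$2N\,2^{\bar\rho}\sqrt{C(\ln G+\ln B)/B^{2r}} .$$
Choose $A$, independently of $G\ge3$, so large that this is less than $2^{-N}N^{-H}$ and $B\ge5$. Then some $\tau\in\Omega$ has a value of $Z$ for which all $N$ distances are at most $1/2$.

The inputs with this value of $Z$ form a product set, because each prescribed message or label constrains one agent only. Take its factors as the new sets $\mathcal T_i$, and descend $\rho$ steps along the path, which $Z$ determines that far. Step 3 gives (a), and (b) holds by construction. A law within $1/2$ of uniform is supported on at least half of the points, which gives (c). The claim follows.

**Step 5: lower bounds.** At most $M+k/G+1<QH$ active slots precede round $k$. So for $q=Q$ the whole transcript before round $k$ is fixed.

Fix $T_i\in\mathcal T_i$ for $i\ne2$ and vary $T_2\in\mathcal T_2$. The output $x_1(k)$ does not change. By (c), $T_2(\omega)$ ranges over at least half of $\mathcal B$. Each value of $\pi$ is taken on at most a fraction $1/B\le1/5$ of $\mathcal B$, so $\pi(T_2(\omega))$ takes at least three integer values. Lemma 3.4 ii) gives
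$$2\varepsilon\ge\Lambda^{-Q\bar\rho-1}/(3N).$$
Taking logarithms and using the definition of $Q$, we obtain
$$M\ge\frac H{\bar\rho}\,\frac{\ln(1/\varepsilon)}{\ln\Lambda}-\frac kG-C .$$
Here $2r\ln\Lambda=\ln\ln t+O(1)$ and $k/G\le\ln(1/\varepsilon)/t$. Also $H/\bar\rho\to\nu$ as $H\to\infty$. Choosing first $H$ and then $t_0$ proves the lower bound in (9).

Finally, apply this bound to an algorithm with error at most $\varepsilon=C\gamma^k$, and let $k\to\infty$. Then $t\to1/\ln(1/\gamma)$, and division by $k$ gives the lower bound in (10). ∎

**Remark 3.7.** A wait of $t$ rounds lets one transmission carry about $\ln t$ nats. These describe the sender's responses at about $\ln t$ points of a $2r$-dimensional region, which shrinks the uncertainty by a factor of about $(\ln t)^{1/(2r)}$. This explains both logarithms. The dimension $2r$ is that of the two trackers in [4, 10], and the lower bound shows that both must be paid for.

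**Theorem 3.8.** Suppose that admissible instances are further required to have second derivatives of $f_i$ and $g_i$ that are bounded by $L$ and $L$-Lipschitz. Then
$$p(\gamma)=\Theta\Big(\frac{1-\gamma}{\ln\frac1{1-\gamma}}\Big)\qquad\text{as }\gamma\to1 .$$

*Proof.* The instances of Example 2 remain admissible, so (3) gives the lower bound.

By (6), $\nabla_x^2F_i(x_i^*;\theta_i^*)\succeq\frac\mu2I$. Near $(x_i^*,\theta_i^*)$, the map $\nabla_xF_i$ has a bounded Lipschitz derivative, uniformly over the instances. By Lemma 3.1, for $\theta$ near $\theta_i^*$ the minimizer $X_i(\theta)$ is the zero of $\nabla_xF_i$ supplied by the implicit function theorem. Hence $S_i$ has a bounded Lipschitz derivative on a ball around $\theta_i^*$, with uniform radius and constants.

The domain of a table of rank $d+1$ lies within $C\delta_d$ of $\theta_i^*$. For $d\ge d_0(\lambda)$, the map $S_i$ therefore differs there from its tangent map at $\hat\theta$ by at most $C\delta_d^2\le\delta_{d+1}/2$.

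Round $S_i(\hat\theta)$ to the lattice. Round the entries of the Jacobian to multiples of $1/(C\lambda)$, with $C$ so large that this changes the tangent map by at most $\delta_{d+1}/2$ on the domain. Let the table consist of the rounded values of the resulting affine map. Its errors are at most $2\delta_{d+1}$ per coordinate, so Lemma 3.3 still applies.

Such a table is sent and relayed as its central entry, reduced as before, together with the rounded Jacobian. Thus $W\le\lambda^C$ suffices in all but finitely many periods. Those first periods use the original encoder. They change the constant in the error bound but not the density.

With $t=1/\ln(1/\gamma)$, we can now choose $\ln\lambda=\Theta(\ln t)$ and $HW\le t$. Padding as in Step 1 of the previous proof gives density $O(1/(t\ln t))$. ∎

## 4. CONCLUSION

When silence is free, linear convergence with factor $\gamma$ costs asymptotically $2r\nu(1-\gamma)/\ln\ln\frac1{1-\gamma}$ transmissions per round. Timing always helps, but under Lipschitz gradients it helps exponentially less than the entropy count suggests. Lipschitz second derivatives restore the order given by that count.

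These are statements about communication as $\gamma\to1$. Algorithm 1 uses a common clock and exact local minimizations, and we make no claim about its performance at moderate $\gamma$. Lower bounds for randomized algorithms, and a closed formula for $\nu$ on general digraphs, remain open.

## 5. APPENDIX

### 5.1. Proof of Lemma 2.1

Levels never decrease, and a broadcast lifts every receiver to at least the sender's level. Hence at most $N-1$ broadcasts along an out-tree lift all agents to the current highest level.

i) No broadcast has rank above $d$ until some agent has reached level $d$. An agent reaches level $d+1$ only after all $N-1$ others have made broadcasts of rank above $d$. So every unit increase of the highest level takes at least $N-1$ further broadcasts, and $\nu\ge N-1$.

Let all agents except agent 1 broadcast in order of decreasing distance to agent 1. This brings agent 1 to level at least $1$. An out-tree then gives depth at least $1$, so $\nu\le2N-2$.

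On a Hamiltonian cycle, start from an agent of level at least $d$ and let $N-1$ consecutive agents broadcast. All these broadcasts have rank at least $d+1$, so the remaining agent reaches level at least $d+1$. Repeat from that agent. With a final out-tree, $(N-1)(D+1)$ broadcasts give depth at least $D$, and so $\nu=N-1$.

ii) By induction, the $a$th broadcast has rank at most $a$. If a rank $\rho\ge2$ occurs, appending an out-tree gives a schedule of length at most $H+N$ and depth at least $\rho-1$. Hence $\nu(\rho-1)\le H+N$.

iii) Let agent $i$ make broadcast $b$. By induction over the schedule, $d_{ij}$ is at that moment the largest rank of a broadcast of $j$ in the past of $b$, or $0$ if there is none. Choose $h_\rho\ne i$ with $d_{ih_\rho}=\rho-1$.

If $\rho=1$, the past of $b$ contains no broadcast of $h_1$. Otherwise, let $b'$ be the last broadcast of $h_\rho$ in the past of $b$. The ranks of one agent never decrease, so $b'$ has rank $\rho-1$. The set $\operatorname{past}(b)\setminus\operatorname{past}(b')$ contains no broadcast of $h_\rho$. Put $\Gamma_{\rho-1}=\operatorname{past}(b')$ and continue with $b'$. ∎

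### 5.2. Proof of Lemma 3.4

We may assume $n=r$. Any further coordinates are ignored by $g_i$ and contribute half their squared norm to $f_i$.

Write vectors of $\mathbb R^{2r}$ as $P=(P',P'')$, and define
$$EP=(P',0),\qquad UP=\tfrac12(P''-P',\,P'+P'').$$
Then $\|UP\|=\|P\|/\sqrt2$. For a node $\omega=a_1\cdots a_d$, put
$$P_i(\omega)=\sum_{j=1}^d\Lambda^{-j}T_i(a_1\cdots a_{j-1}),\qquad P(\omega)=\frac1N\sum_{j=1}^d\Lambda^{-j}a_j,\qquad\xi_i(\omega)=EP_i(\omega)+UP(\omega).$$
These depend only on $\omega$ and $T_i$. Attach to $\omega$ the closed ball with center $\xi_i(\omega)$ and radius $R_d=\Lambda^{-d}/(3N)$.

Two children of $\omega$ have the same value of $P_i$. Therefore
$$\xi_i(\omega a)-\xi_i(\omega\tilde a)=\Lambda^{-d-1}U(a-\tilde a)/N.\tag{11}$$
For $a\ne\tilde a$ this has norm at least $\Lambda^{-d-1}/(\sqrt2N)>2R_{d+1}$, so sibling balls are disjoint. Moreover,
$$\|\xi_i(\omega a)-\xi_i(\omega)\|\le2\sqrt{2r}\,B\Lambda^{-d-1}=2\sqrt{2r}\,\Lambda^{-d}/\kappa .$$
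For large $\kappa$, every child ball thus lies within distance $R_d/2$ of $\xi_i(\omega)$.

Fix a smooth function $\psi$ on $\mathbb R^{2r}$ that equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball. For $\xi=(x_i,z)$, define
$$\varphi_i(\xi)=\sum_{d<J}\ \sum_{\omega\in\mathcal A^d}\Lambda^{-d-1}\langle T_i(\omega),\xi-\xi_i(\omega)\rangle\,\psi\Big(\frac{\xi-\xi_i(\omega)}{R_d}\Big),$$
$$f_i(\xi)=\tfrac12\|\xi\|^2-\varphi_i(\xi),\qquad g_i(x_i)=x_i .$$
The Hessian of each summand has norm at most $CB\Lambda^{-d-1}/R_d\le C/\kappa$, where $C$ depends only on $N$ and $r$. It vanishes outside the shell $R_d/2<\|\xi-\xi_i(\omega)\|<R_d$, and these shells are pairwise disjoint. Hence $\|\nabla^2\varphi_i\|\le1/2$ for large $\kappa$, whatever the value of $J$. This proves the Hessian bounds and Assumption 2 i) and ii).

Now let $\omega$ be the path node of depth $J$, and abbreviate $P_i=P_i(\omega)$ and $P=P(\omega)$. By the definition of the path, $P$ is the average of the $P_i$. The point $\xi_i(\omega)$ lies in the inner half of the ball of each proper ancestor of $\omega$, and outside the balls of all other nodes of depth less than $J$. Thus $\nabla\varphi_i(\xi_i(\omega))=P_i$.

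The two components of $\xi_i(\omega)$ are
$$x_i=P_i'+\tfrac12(P''-P'),\qquad z=\tfrac12(P'+P'')=\bar x .$$
By (2),
$$\nabla_{x_i}f(\boldsymbol x)=(x_i-P_i')+(z-P'')=0 .$$
Hence $(x_i^*,\chi^*)=\xi_i(\omega)$. Since $\|P_i\|\le C/\kappa$, Assumption 2 iii) holds for large $\kappa$. This proves i).

In ii), the first coordinate of (11) for $i=1$ has absolute value at least $\Lambda^{-d-1}/N$. In each of the two instances, $(x_1^*,\chi^*)$ lies in the ball of the corresponding child. So the two values of $x_1^*$ differ by at least $\Lambda^{-d-1}/N-2R_{d+1}=\Lambda^{-d-1}/(3N)$. ∎

### 5.3. Proof of Lemma 3.5

Take $\Gamma_d$ and $h_d$ from Lemma 2.1 iii). Let $\omega_d$ be the path node of depth $d$. Let $Z_d$ consist of the messages in $\Gamma_d$ and all labels at $\omega_0,\dots,\omega_{d-1}$. Then $Z_d$ determines $\omega_d$, and $Z_\rho=Z$.

Let $e_d$ be the maximum over $i$ of the expected total variation distance between the uniform law and the conditional law, given $Z_d$, of $\tau_i$ on the subtree at $\omega_d$. Put $b'=b+2rN\rho\ln B$. Since $e_0=0$, it suffices to prove
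$$e_d\le2e_{d-1}+\sqrt{b'/B^{2r}}.\tag{12}$$

Write $h=h_d$ and $V=\tau_h(\omega_{d-1})$. Let $Y$ be $Z_d$ with $V$ omitted. The set $\Gamma_{d-1}$ contains the pasts of its members, so each value of $Z_{d-1}$ defines a product set of inputs. The labelings are therefore independent given $Z_{d-1}$.

Agent $h$ has no broadcast in $\Gamma_d\setminus\Gamma_{d-1}$. Hence, given $Z_{d-1}$, the variable $Y$ is a function of the other labelings. It follows that, given $Y$, the labeling $\tau_h$ is independent of the others and has the same law as given $Z_{d-1}$. Let $\Delta$ be the distance from uniform of this law on the subtree at $\omega_{d-1}$. Then $\mathbb E\Delta\le e_{d-1}$. Given $Y$, the child $\omega_d$ is an injective function of $V\in\mathcal B$.

*Agent $h$.* Let $V'$ be the restriction of $\tau_h$ to the subtree at $\omega_d$. Given $Y$, the map from the labeling of the subtree at $\omega_{d-1}$ to $(V,V')$ sends the uniform law to the uniform law. So the laws of $(V,V')$ and of $V$ are both within $\Delta$ of uniform. By the triangle inequality, the law of $V'$ given $V$ is, on average over $V$, within $2\Delta$ of uniform. The expected distance for agent $h$ is thus at most $2e_{d-1}$.

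*Agents $i\ne h$.* For $v\in\mathcal B$, let $\Delta_v$ be the distance from uniform of the law, given $Y$, of $\tau_i$ on the subtree of the child selected by $V=v$. These subtrees are disjoint. Pinsker's inequality and the superadditivity of relative entropy with respect to a product measure give
$$\mathbb E\sum_{v\in\mathcal B}\Delta_v^2\le I(\tau_i;Y)\le b',$$
where the last step holds because $Y$ takes at most $\mathrm e^{b'}$ values.

Conditioning further on $V$ does not change the law of $\tau_i$, and the law of $V$ given $Y$ is within $\Delta$ of uniform. By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_V\le\mathbb E\Delta+B^{-2r}\,\mathbb E\sum_{v\in\mathcal B}\Delta_v\le e_{d-1}+\sqrt{b'/B^{2r}} .$$
This proves (12). ∎
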